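\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mA}{\mathcal{A}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The Order of Complete Partition Algorithms]
{The Relaxation Order of Complete Partition Algorithms for Detecting Copositive Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

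\subjclass[2020]{15A69, 90C22, 90C23, 14F18}
\keywords{copositivity, tensor, branch and bound, semidefinite relaxation, finite termination}

\begin{abstract}
A partition algorithm tests the copositivity of a tensor by dividing the
standard simplex into cells and solving a semidefinite relaxation of fixed
order on each cell. It is complete if it stops for every tensor.
We determine, up to an absolute constant factor, the smallest relaxation order
for which this is possible. For tensors of order $m\ge4$ and dimension $n$,
it is proportional to $mn$. At order $mn+n+3m+2$, the relaxation of Nie, Yang
and Zhang makes every exhaustive simplicial subdivision terminate.
At orders up to a constant times $mn$, there is a copositive tensor that no
finite partition certifies. This holds even if one branches on arbitrary
polynomials, multiplies constraints, and imposes the optimality conditions.
\end{abstract}

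\maketitle

\section{Introduction}

\subsection{Copositive tensors}

Let $\mathtt{S}^m(\re^n)$ be the space of real symmetric tensors of order $m$
and dimension $n$, where $m,n\ge 2$. We identify a tensor $\mA$ with the form
\[
\mA(x)=\sum_{i_1,\ldots,i_m}\mA_{i_1\ldots i_m}x_{i_1}\cdots x_{i_m}.
\]
Let $e$ be the vector of all ones, let $\Delta=\{x\ge0: e^Tx=1\}$, and put
\begin{equation}\label{vstar}
v^*:=\min_{x\in\Delta}\mA(x).
\end{equation}
The tensor is {\it copositive} if $v^*\ge0$ and {\it strictly copositive} if
$v^*>0$ \cite{Qi}. The difficult case for detection is $v^*=0$, because lower
bounds that only converge to $v^*$ may all be negative. An algorithm is
{\it complete} if it gives the right answer in finitely many steps for every tensor.

Nie, Yang and Zhang \cite{NYZ} obtained a complete algorithm by adding
optimality conditions, in the form given in \cite{Nie19}, to Lasserre's
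relaxations \cite{Las} of \eqref{vstar}. Huang and Xie \cite{HX} extended the
approach to copositivity over the positive semidefinite cone.
These algorithms raise the relaxation order until the test succeeds, and no bound
on the final order is given in \cite{NYZ}.
For related relaxations, Hua and Qu \cite{HQ} proved a bound linear in the
dimension when the equations form a square system without solutions at infinity.
Mai \cite{Mai} gave bounds that allow infinitely many critical points.
They rest on \cite{LPR} and are towers of exponentials.

\subsection{Partition algorithms}

The other main approach keeps the relaxation fixed and subdivides $\Delta$.
This is spatial branch and bound. For copositivity it was developed in
\cite{BD,SBD,CHQ}. Recently, Ahmadi, Dash, Hua and Stellato \cite{ADHS} allowed
cells cut out by polynomials, with a sum of squares certificate on each cell.
They proved that the degree of the certificates never has to exceed the degree
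of a positive definite form. The attraction of these methods is that, for fixed
$m$, every subproblem has size polynomial in $n$.

These termination results assume strict positivity. For quadratic programs, finite
termination can be obtained by branching on complementarity conditions \cite{BV}.
For higher degrees, Sloth \cite{Sloth} gave a nonnegative quartic on a triangle
whose Bernstein coefficients are not made nonnegative by any subdivision.
His quartic is a sum of squares, so it is no obstacle to semidefinite bounds.
Integrality gaps for Lasserre's relaxations, such as those of \cite{Gri}, are no
obstacle either, since a positive gap is closed by every sufficiently fine partition.

This leaves a basic question about the two approaches compared in \cite{NYZ}.
Suppose that we use optimality conditions and partitions together, with no limit
on the number or shape of the cells.
{\it How small can the relaxation order of a complete algorithm be?}
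In particular, can it be independent of $n$?

\subsection{Contributions}

Let $k^*(m,n)$ be the smallest order at which every copositive tensor in
$\mathtt{S}^m(\re^n)$ is certified by some finite partition
(see Definition~\ref{def:cert}). We prove that there is an absolute constant
$c>0$ with
\begin{equation}\label{main}
c\,mn\;<\;k^*(m,n)\;\le\;mn+n+3m+2\qquad(m\ge4).
\end{equation}

The lower bound is the main result (Theorem~\ref{thm:lower}).
It allows branching on arbitrary real polynomials, all products of constraints,
and the optimality conditions. It also excludes certificates with denominators.
Hence no such algorithm with semidefinite programs of polynomial size is complete
for tensors of order four, however long it runs.
The proof is quantitative. It gives strictly copositive quartics with small
integer coefficients that need either an order linear in $n$ or at least
$2^{n/2}$ branching polynomials.

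The upper bound is attained by ordinary simplicial subdivision with the relaxation
of \cite{NYZ} (Theorem~\ref{thm:upper}). It makes no assumption on the tensor or its
critical points, and it uses no generic choice.

The lower bound starts from the arithmetic-geometric mean inequality, arranged on
an expander graph. The use of locally consistent binomial equations on expanders
is due to Buss, Grigoriev, Impagliazzo and Pitassi \cite{BGIP} and Grigoriev \cite{Gri}.
Their variables take finitely many values, which branching can enumerate.
Ours range over arbitrarily many scales near a zero of the form,
and finitely many cuts interfere with only a small part of these scales.
The upper bound uses multiplier ideals, following Ein and Lazarsfeld \cite{EL}
and the filtration by jumping numbers of Ein, Lazarsfeld, Smith and Varolin \cite{ELSV}.
The point is that a moment matrix can follow this filtration through any number of
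steps without an increase of degree.

Section~2 defines the relaxations and lists the results that we quote.
Section~3 proves the upper bound and Section~4 the lower bound.
Section~5 discusses extensions and limitations.

\section{Preliminaries}

We write $\re[x]_d$ and $\cpx[x]_d$ for the polynomials of degree at most $d$,
and $|\alpha|$ for the degree of a monomial $x^\alpha$. The Euclidean norm is
$\|\cdot\|$. A product of two spaces of polynomials means the span of the products.
As in \cite{NYZ}, let
\[
p_i:=\frac{\partial\mA}{\partial x_i}-m\mA\qquad(i=1,\ldots,n).
\]
Every minimizer of \eqref{vstar} satisfies $p_i\ge0$ and $x_ip_i=0$ for all $i$.

Let $k\ge m/2$ be an integer. A finite set $G\subset\re[x]$ describes the cell
$\{x\in\Delta: g(x)\ge0\ (g\in G)\}$. Denote by $\mF_k(G)$ the set of linear functionals
$\mL:\re[x]_{2k}\to\re$ with $\mL(1)=1$ and
\begin{align}
\mL(\phi s)&=0 &&\text{for }\phi\in\{e^Tx-1,\,x_1p_1,\ldots,x_np_n\},\label{eqs}\\
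\mL(gs^2)&\ge0&&\text{for }g\in\{1,\,1-\|x\|^2,\,x_1,\ldots,x_n,\,p_1,\ldots,p_n\}\cup G.\label{ineqs}
\end{align}
Here $s$ ranges over the real polynomials for which the argument of $\mL$ has degree
at most $2k$. These are the usual conditions on moment and localizing matrices.
Let $\mF_k^+(G)$ be the subset obtained by imposing \eqref{ineqs} also when $g$ is
any product of the listed polynomials. Put
\[
v_k(G):=\inf_{\mL\in\mF_k(G)}\mL(\mA),\qquad
v_k^+(G):=\inf_{\mL\in\mF_k^+(G)}\mL(\mA),
\]
with $\inf\emptyset=+\infty$. The relaxation of \cite{NYZ} is $v_k(\emptyset)$, up to
whether \eqref{eqs} is imposed in degree exactly $2k$. Our results hold under
either convention. If the cell of $G$ contains a minimizer, then evaluation at this
minimizer is feasible, so
\begin{equation}\label{sound}
v_k(G)\le v_k^+(G)\le v^*.
\end{equation}

\begin{defi}\label{def:cert}
A {\it partition} is a finite family of finite sets $G\subset\re[x]$ of one of the
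following two kinds.
\begin{itemize}
\item[(a)] There is a finite binary tree in which each inner node branches into
$h\ge0$ and $-h\ge0$, for some $h\in\re[x]$. Each $G$ lists the constraints on the
path from the root to a leaf.
\item[(b)] All the polynomials have degree at most one, and the cells cover $\Delta$.
\end{itemize}
The polynomials that occur, counted up to sign, are the {\it cuts}.
The partition is a {\it certificate of order $k$} for $\mA$ if $v_k^+(G)\ge0$
for all its members $G$.
\end{defi}

By \eqref{sound}, a certificate proves that $\mA$ is copositive.
Kind (b) includes all simplicial partitions. Kind (a) includes the disjunctions
by sign patterns of polynomials in \cite[\S2]{ADHS}.
One cannot admit all covers by polynomial inequalities, because the claim that the
single cell $\{\mA\ge0\}$ covers $\Delta$ is the claim to be proved.

In Section~3 we use three standard facts, for which we refer to
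\cite[\S1.8, \S9.1, \S9.4]{Laz}. Let $H$ be a hyperplane in the complex
projective space $\PP^n$.
\begin{itemize}
\item[(F1)] (Hironaka) For a nonzero ideal sheaf $\mathfrak a$ on $\PP^n$, there is a
composition $\pi:Y\to\PP^n$ of blow-ups along smooth centers over the zero set of
$\mathfrak a$ such that $\mathfrak a\mO_Y=\mO_Y(-F)$, where $F$ has simple normal crossing
support. Moreover, $\pi^*H-E$ is ample for some effective exceptional
$\mathbb Q$-divisor $E$, whose coefficients can be taken arbitrarily small.
\item[(F2)] (Kawamata--Viehweg) Let $Q$ be an integral divisor on $Y$. Suppose that
$Q-\Gamma$ is nef and big, for a $\mathbb Q$-divisor $\Gamma$ with simple normal crossing
support and coefficients in $[0,1)$. Then $\mO_Y(K_Y+Q)$ has no higher cohomology and
no higher direct images under $\pi$.
\item[(F3)] (Mumford) If a coherent sheaf $J$ on $\PP^n$ has $H^i(J(D-i))=0$ for all $i>0$,
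then $H^0(J(D))\otimes H^0(\mO(m))\to H^0(J(D+m))$ is onto for all $m\ge0$.
\end{itemize}
In Section~4 we use the existence of expander graphs \cite{Bol}.
\begin{itemize}
\item[(F4)] There is an absolute constant $\eta\in(0,1]$ such that, for each $N\ge5$,
some $4$-regular graph on $N$ vertices has at least $\eta|S|$ edges leaving every
vertex set $S$ with $|S|\le N/2$.
\end{itemize}

\section{A complete partition algorithm}

Let $\Sigma\subseteq\Delta$ be a simplex with linearly independent vertices
$u_1,\ldots,u_n$. Define linear forms $\lambda_i$ by $x=\sum_i\lambda_i(x)u_i$, and let
$G_\Sigma:=\{\lambda_1,\ldots,\lambda_n\}$. A rule for subdividing a simplex into finitely many simplices is
{\it exhaustive} if the largest diameter after $j$ rounds tends to zero as $j\to\infty$.
Barycentric subdivision is an example.

\begin{alg}\label{alg}
Given $\mA\in\mathtt{S}^m(\re^n)$ and an exhaustive rule, do the following.
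\begin{itemize}
\item[Step 0:] Let $k:=mn+n+3m+2$ and $\mathcal P:=\{\Delta\}$.
\item[Step 1:] If $\mA(u)<0$ at a vertex $u$ of some $\Sigma\in\mathcal P$, report that
$\mA$ is not copositive and stop.
\item[Step 2:] Delete from $\mathcal P$ every $\Sigma$ with $v_k(G_\Sigma)\ge0$.
If none remains, report that $\mA$ is copositive and stop.
\item[Step 3:] Subdivide each remaining simplex and return to Step~1.
\end{itemize}
\end{alg}

\begin{theorem}\label{thm:upper}
For every $\mA\in\mathtt{S}^m(\re^n)$ and $k=mn+n+3m+2$, the following hold.
\begin{itemize}
\item[(i)] There is $\delta>0$ such that $v_k(G_\Sigma)\ge v^*$ whenever $\Sigma$ has
diameter at most $\delta$. Equality holds if $\Sigma$ also contains a minimizer.
\item[(ii)] Algorithm~\ref{alg} stops after finitely many rounds with the correct answer.
\end{itemize}
\end{theorem}

The proof uses only that $\mA$ takes finitely many values on the complex solutions
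of the equations. We work in this generality. Let $\phi_1,\ldots,\phi_\ell\in\re[x]_d$
be polynomials in $n$ variables, not all zero. Let $Z\subseteq\cpx^n$ be their zero
set, and put $D:=(n+1)d$.

\begin{lemma}\label{lem:chain}
Let $m\ge1$. There are subspaces $\cpx[x]_D=V_0\supseteq V_1\supseteq\cdots\supseteq V_T$ with
$V_T\subseteq\sum_j\phi_j\,\cpx[x]_{D-d}$ such that each $i\ge1$ satisfies one of the following:
\begin{itemize}
\item[(a)] $V_{i-1}\subseteq\cpx[x]_m\cdot V_i$;
\item[(b)] there is an irreducible subvariety $Z_i\subseteq Z$ such that
$gV_{i-1}\subseteq\cpx[x]_m\cdot V_i$ for all $g\in\cpx[x]_m$ vanishing on $Z_i$.
\end{itemize}
\end{lemma}

\begin{proof}
Identify $\cpx[x]_j$ with the forms of degree $j$ in $(x_0,x)$. Let $\mathfrak a$ be the
ideal sheaf generated by the $\phi_j$, viewed as forms of degree $d$. Take $\pi$ and
$F=\sum_ja_jE_j$ as in (F1), with all $a_j\ge1$. Every exceptional divisor is one of the
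$E_j$. The divisor $S:=d\pi^*H-F$ is generated by the sections $\phi_j$, so it is nef.

Ampleness is an open condition. So we can choose rational $\delta_j\in(0,1)$ such that
$\pi^*H-\sum_j\delta_jE_j$ is ample and the sets $(\Z-\delta_j)/a_j$ are pairwise disjoint.
For rational $t\in[0,n+1]$, define
\[
F_t:=tF+\sum_j\delta_jE_j,\qquad
J_t:=\pi_*\mO_Y\big(K_{Y/\PP^n}-\lfloor F_t\rfloor\big).
\]
These ideal sheaves decrease with $t$, and $J_0=\mO_{\PP^n}$. The divisor $\lfloor F_t\rfloor$
changes finitely many times, each time by the addition of a single $E_j$.
Let $V_0,\ldots,V_T$ be the spaces $H^0(J_t(D))$ for its successive values.

For an integer $l\ge D+1$, the divisor
\[
l\pi^*H-F_t=\Big(\pi^*H-\sum_j\delta_jE_j\Big)+tS+(l-1-td)\pi^*H
\]
is ample. Apply (F2) with $Q=l\pi^*H-\lfloor F_t\rfloor$. It gives $H^i(J_t(l-n-1))=0$ for all $i>0$.
Hence (F3) applies, and
\[
H^0(J_t(D+m))=\cpx[x]_m\cdot H^0(J_t(D)).
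\]
Suppose that the $i$th change adds $E_j$. A form $g$ of degree $m$ that vanishes on
$\pi(E_j)$ multiplies the sheaf before the change into the sheaf after it.
Thus $gV_{i-1}\subseteq\cpx[x]_m\cdot V_i$. If $\pi(E_j)$ lies in $\{x_0=0\}$, we take
$g=x_0^m$ and get (a). Otherwise (b) holds with $Z_i=\pi(E_j)\cap\cpx^n$.

It remains to describe $V_T$, which we do as in \cite{EL}. It is the space of sections of
$K_Y+(n+1)S+(n+1)\pi^*H$. Choose $n+1$ general linear combinations of the $\phi_j$.
As sections of $S$ they have no common zero on $Y$, so their Koszul complex is exact.
After twisting, its terms are direct sums of the line bundles
\[
\mO_Y\big(K_Y+jS+(n+1)\pi^*H\big),\qquad 0\le j\le n+1.
\]
By (F2), these have no higher cohomology. So the last map of the complex is onto on
global sections. The sections for $j=n$ are forms of degree $D-d$, which proves the claim.
\end{proof}

\begin{prop}\label{prop:local}
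Suppose that $f\in\re[x]_m$ takes a finite set $\mC$ of values on $Z$.
Let $K\subset\re^n$ be compact, let $\epsilon>0$ and let $k\ge D+2m$.
Then there is $r>0$ with the following property. Let $u\in K$, and let $\mL$ be a linear
functional on $\re[x]_{2k}$ with $\mL(1)=1$ and
\[
\mL(\phi_js)=0,\qquad \mL(s^2)\ge0,\qquad \mL\big((r^2-\|x-u\|^2)s^2\big)\ge0
\]
whenever the arguments have degree at most $2k$. Then $\mL(f)\in\mC$ and
$|\mL(f)-f(u)|\le\epsilon$.
\end{prop}

\begin{proof}
We may assume that distinct elements of $\mC$ are more than $2\epsilon$ apart.
By induction on $|\alpha|$, the ball constraint gives
$\mL((x-u)^{2\alpha}s^2)\le r^{2|\alpha|}\mL(s^2)$ for $|\alpha|+\deg s\le k$.
By the Cauchy--Schwarz inequality, $|\mL((x-u)^{\alpha}s^2)|\le r^{|\alpha|}\mL(s^2)$.
The Taylor coefficients of $f$ are bounded on $K$. Extend $\mL$ linearly to complex
polynomials and write $|h|^2=h\bar h$. For $r$ small, independently of $u$ and $\mL$, we get
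\begin{equation}\label{taylor}
\big|\mL\big((f-f(u))|h|^2\big)\big|\le\epsilon\,\mL(|h|^2)\qquad(h\in\cpx[x]_{D+m}).
\end{equation}
The case $h=1$ is the second assertion.

At most one $c^*\in\mC$ satisfies $|c^*-f(u)|\le\epsilon$. If it exists, it is real,
because $\mC$ is closed under conjugation. Put $\psi:=f-c^*$ in this case, and $\psi:=1$
otherwise. We show by downward induction on $i$ that
\begin{equation}\label{null}
\mL(|\psi h|^2)=0\qquad\text{for all }h\in V_i.
\end{equation}
For $i=T$ this follows from the equations, since $2D+2m\le 2k$.

Assume \eqref{null} for $i$, and let $h\in V_{i-1}$. By Cauchy--Schwarz, $\mL(\psi h'w)=0$
for all $h'\in V_i$ and $w\in\cpx[x]_k$. The polynomial $f$ is constant on each irreducible
subvariety of $Z$. So Lemma~\ref{lem:chain} gives $gh\in\cpx[x]_m\cdot V_i$, where $g=1$ or
$g=f-c$ with $c\in\mC$. Since $k\ge D+2m$, it follows that
\[
\mL(g\psi hw)=0\qquad\text{for all }w\in\cpx[x]_{D+m}.
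\]
If $g=1$, take $w=\psi\bar h$. If $g=\psi$, take $w=\bar h$. Both choices give \eqref{null}.
In the remaining case $g=f-c$ and $|c-f(u)|>\epsilon$. Taking $w=\psi\bar h$ and using
\eqref{taylor}, we get
\[
|c-f(u)|\,\mL(|\psi h|^2)\le\epsilon\,\mL(|\psi h|^2).
\]
This gives \eqref{null} again and completes the induction.

Since $1\in V_0$, we have $\mL(\psi^2)=0$. Hence $c^*$ exists and $\mL(f)=c^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) Take for the $\phi_j$ the polynomials in \eqref{eqs}, with $d=m+1$. Then $k-1=D+2m$.
As in \cite{NDS,Nie19}, the set $\mC=\mA(Z)$ is finite. Indeed, on an irreducible component
of $Z$, each index $i$ has $x_i\equiv0$ or $\partial\mA/\partial x_i\equiv m\mA$.
So $d\mA=m\mA\,d(e^Tx)=0$ on its smooth part, and $\mA$ is constant on it.
Note that $v^*\in\mC$. Choose $\epsilon$ smaller than the distance from $v^*$ to any other
element of $\mC$. Let $r$ be given by Proposition~\ref{prop:local} for $K=\Delta$ and order $k-1$,
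and put $\delta:=r/\sqrt n$.

Let $\Sigma$ have diameter at most $\delta$, and let $\mL\in\mF_k(G_\Sigma)$.
We have $e^T\lambda=e^Tx$, and we borrow from \cite{NYZ} the identity
\[
1-\|\lambda\|^2=(1-e^T\lambda)(1+\|\lambda\|^2)+\sum_i\lambda_i(1-\lambda_i)^2
+\sum_{i\ne j}\lambda_i^2\lambda_j .
\]
It shows that $\mL(\|\lambda\|^2s^2)\le\mL(s^2)$ for $\deg s\le k-2$.
Since $x-(e^Tx)u_1=\sum_i\lambda_i(u_i-u_1)$, the quadratic form
$r^2\|\lambda\|^2-\|x-(e^Tx)u_1\|^2$ is positive semidefinite. Therefore
\[
\mL\big((r^2-\|x-u_1\|^2)s^2\big)\ge0\qquad(\deg s\le k-2).
\]
By Proposition~\ref{prop:local}, $\mL(\mA)\in\mC$ and $\mL(\mA)\ge\mA(u_1)-\epsilon\ge v^*-\epsilon$.
So $\mL(\mA)\ge v^*$. The case of equality follows from \eqref{sound}.

(ii) If $v^*\ge0$, the algorithm cannot stop in Step~1. By (i), Step~2 deletes all simplices
once their diameters are at most $\delta$. If $v^*<0$, fix a minimizer. By \eqref{sound}, a simplex
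containing it is never deleted. Its vertices have negative values once its diameter is small.
\end{proof}

\section{Tensors that no partition certifies}

We now show that the order in Algorithm~\ref{alg} is optimal up to a constant factor.
Let $\mathcal E$ be the tensor of all ones, so that $\mathcal E(x)=(e^Tx)^m$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following properties.
\begin{itemize}
\item[(i)] For all $m\ge4$ and $n\ge42$, there is a copositive $\mA\in\mathtt{S}^m(\re^n)$ that
has no certificate of any order $k\le cmn$.
\item[(ii)] For this $\mA$ and $0<\epsilon<1$, every certificate of order $k\le cmn$ for
$\mA+\epsilon\mathcal E$ has at least $m^{-Cn}\log(1/\epsilon)-1$ cuts.
\item[(iii)] For all large $n$, there is a strictly copositive quartic form in $n$ variables,
with integer coefficients bounded by a polynomial in $n$, for which every certificate of
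order $k\le cn$ has at least $2^{n/2}$ cuts.
\end{itemize}
\end{theorem}

\subsection{The tensors}

Let $q:=\lfloor m/4\rfloor$. Fix a graph as in (F4), with $N$ vertices and $2N$ edges.
For each ordered pair $(i,j)$ of adjacent vertices, take two variables $a_{ij},b_{ij}$.
Collect these $8N$ variables in a vector $\xi$, and define the monomials
\[
X_{ij}:=a_{ij}^{\,q-1}b_{ij},\qquad T_i:=\prod_{j\sim i}X_{ij},\qquad U_{ij}:=X_{ij}X_{ji}.
\]
Sums and products of the $U_{ij}$ run over the unordered edges. Clearly,
\begin{equation}\label{hidden}
\prod T_i=\prod U_{ij}.
\end{equation}
With one more variable $z$ and with $M:=20N$, let
\begin{equation}\label{deff}
f(\xi,z):=2\sum T_i-\sum U_{ij}^2+M\sum(U_{ij}-z)^2+z^3 .
\end{equation}
Its degree is $4q\le m$.

\begin{lemma}\label{lem:nonneg}
If $\xi\ge0$ and $z\ge0$, then $f(\xi,z)\ge z^3$.
\end{lemma}

\begin{proof}
Put $\delta^2:=\sum(U_{ij}-z)^2$ with $\delta\ge0$. If $\delta\ge z/2$, then
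\[
\sum U_{ij}^2\le4Nz^2+2\delta^2\le(16N+2)\delta^2\le M\delta^2,
\]
and we are done. Otherwise $U_{ij}=z(1+y_{ij})$ with $|y_{ij}|<1/2$, so that
$\log(1+y_{ij})\ge y_{ij}-y_{ij}^2$. By the arithmetic-geometric mean inequality and \eqref{hidden},
\[
2\sum T_i\ge2N\Big(\prod U_{ij}\Big)^{1/N}
\ge2Nz^2\Big(1+\frac1N\sum(y_{ij}-y_{ij}^2)\Big)=\sum U_{ij}^2-3\delta^2. \qedhere
\]
\end{proof}

For a number $z\in(0,1]$, put
\begin{equation}\label{TU}
U:=z+\frac{3z^2}{4MN},\qquad T:=U^2-\frac{3Uz^2}{4N},\qquad \rho:=\frac{T}{U^2}.
\end{equation}
Then $z\le U\le2z$ and $1/2\le\rho<1$. Direct substitution gives
\begin{equation}\label{crit}
\begin{gathered}
T-U^2+MU(U-z)=0,\qquad 3z^2-4MN(U-z)=0,\\
2NT-2NU^2+2MN(U-z)^2+z^3=-z^3/2 .
\end{gathered}
\end{equation}
Thus a positive point with all $T_i=T$ and all $U_{ij}=U$ would be a critical point of $f$ with
value $-z^3/2$. No such point exists, since \eqref{hidden} would give $\rho^N=1$.
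We will show that a relaxation of low order cannot exclude it, whatever the cuts are.

To treat the three parts of Theorem~\ref{thm:lower} together, take further variables
$t=(t_1,\ldots,t_\ell)$, where $\ell\ge0$. Let $g_0\in\re[t]_m$ attain its minimum over $\re^\ell_+$
at a point $t^*$ with $e^Tt^*\le1/4$, and suppose that $g_0(t^*)\ge0$.
Put $n:=8N+\ell+2$, $x':=(\xi,z,t)$ and $x:=(x',x_n)$. Define
\begin{equation}\label{defA}
\Phi(x'):=f(\xi,z)+g_0(t),\qquad \mA(x):=(e^Tx)^m\,\Phi\big(x'/e^Tx\big).
\end{equation}
This is a nonzero form of degree $m$. By Lemma~\ref{lem:nonneg}, its minimum on $\Delta$ is $g_0(t^*)$.

\begin{prop}\label{prop:fool}
Let $m/2\le k<\eta qN/12$, and let $\mH\subset\re[x]_{2k}$ have at most $r$ elements.
For the tensor \eqref{defA}, there is a functional $\mL$ such that
\[
\mL\in\mF_k^+\big(\{h\in\mH\cup-\mH:\ \mL(h)\ge0\}\big)
\]
and
\[
\mL(\mA)\le g_0(t^*)-\exp\big(-(r+1)m^{CN}\big),
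\]
where $C$ is an absolute constant. Moreover, $\mL(\mA s)=\mL(\mA)\mL(s)$ for $\deg s\le2k-m$.
\end{prop}

\subsection{Short relations between monomials}

Assume from now on that $m/2\le k<\eta qN/12$. Let $\omega_{ij},\tau_i,\mu_{ij}\in\N^{8N}$ be the
exponents of $X_{ij},T_i,U_{ij}$. Let $R$ be the real span of all $\tau_i$ and $\mu_{ij}$, and let
$\Pi$ be the orthogonal projection onto $R^\perp$. Call $\gamma$ a {\it short relation} if
$\gamma\in R\cap\Z^{8N}$ and $\|\gamma\|_1\le4k$. Put $B:=qN$, so that $2k\le B$.

\begin{lemma}\label{lem:short}
{\rm(i)} Each short relation has a unique representation
$\gamma=\sum\lambda_i\tau_i+\sum\nu_{ij}\mu_{ij}$ in which fewer than $N/3$ of the $\lambda_i$ are nonzero.
The number $\chi(\gamma):=\sum\lambda_i$ satisfies $|\chi(\gamma)|\le N/3$.

{\rm(ii)} If $\gamma$, $\gamma'$ and $\gamma+\gamma'$ are short relations, then
$\chi(\gamma+\gamma')=\chi(\gamma)+\chi(\gamma')$.

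{\rm(iii)} If $\gamma\in\Z^{8N}\setminus R$, then $\|\Pi\gamma\|\ge1/B$.
\end{lemma}

\begin{proof}
(i) Any representation gives $\gamma=\sum c_{ij}\omega_{ij}$, summed over ordered pairs, with
$c_{ij}=\lambda_i+\nu_{ij}$. The $\omega_{ij}$ have disjoint supports and $1$-norm $q$, and $c_{ij}$ is
the entry of $\gamma$ at $b_{ij}$. So the $c_{ij}$ are integers and $\sum|c_{ij}|\le4k/q<\eta N/3$.
On each edge, $\lambda_i-\lambda_j=c_{ij}-c_{ji}$. The graph is connected, so $\gamma$ determines $\lambda$ up to
an additive constant. Any constant can be added, by subtracting it from $\nu$.

Choose the constant so that $0$ is a value of $\lambda$ and a median of $\lambda$. Then $\lambda$ is integral.
Apply (F4) to the sets $\{\lambda\ge l\}$ and $\{\lambda\le-l\}$, and sum over $l=1,2,\ldots$. This gives
\[
\eta\sum_i|\lambda_i|\le\sum_{\text{edges}}|\lambda_i-\lambda_j|\le\sum|c_{ij}|<\eta N/3,
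\]
which proves existence and the bound on $\chi$. Two vectors $\lambda$ with supports smaller than $N/3$
vanish at a common vertex. So they are equal if they differ by a constant.

(ii) The three vectors $\lambda$ vanish at a common vertex. Hence the constant vector
$\lambda(\gamma)+\lambda(\gamma')-\lambda(\gamma+\gamma')$ is zero.

(iii) Consider two kinds of integer vectors. The first has the entries $1$ at $a_{ij}$ and $1-q$ at
$b_{ij}$, for one pair $(i,j)$. The second has the entries $1$ at $b_{ij}$ and $-1$ at $b_{ji}$, for each
step $i\to j$ of a simple cycle. All of them lie in $R^\perp$ and have norm at most $B$.
A vector orthogonal to the first kind has the form $\sum c_{ij}\omega_{ij}$. If it is also orthogonal
to the second kind, then $c_{ij}-c_{ji}=\lambda_i-\lambda_j$ for some $\lambda$, and so it lies in $R$.
Thus $\gamma\notin R$ has a nonzero integer inner product with one of these vectors.
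\end{proof}

Let $\zeta$ be a vector of $8N$ new variables. Say that two exponents of degree at most $2k$ are in the
same {\it class} if their difference lies in $R$. This difference is then a short relation.
For $j\le2k$, let $\mJ_j\subseteq\re[\zeta]_j$ be the span of the binomials
\[
\zeta^{\alpha'}-\rho^{\chi(\alpha'-\alpha)}\zeta^\alpha
\qquad(|\alpha|,|\alpha'|\le j,\quad \alpha'-\alpha\in R).
\]
It is immediate that
\begin{equation}\label{ideal}
\re[\zeta]_i\cdot\mJ_j\subseteq\mJ_{i+j}\qquad(i+j\le2k).
\end{equation}
A polynomial is {\it reduced} if its exponents lie in distinct classes. Each element of
$\re[\zeta]_j$ is congruent modulo $\mJ_j$ to a reduced element of $\re[\zeta]_j$.

\subsection{A functional that survives the cuts}

\begin{proof}[Proof of Proposition~\ref{prop:fool}]
The number of exponents of degree at most $2k$ is at most
$\binom{8N+B}{8N}\le(3(8+q)/8)^{8N}\le P:=m^{8N}$. Define, in this order,
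\begin{gather*}
\theta:=B^2\log(2^{N+1}P),\qquad
\kappa:=\frac{\exp(-\theta B^2)}{2^{2N+3}BP},\qquad \Theta:=\log(P/\kappa),\\
W:=8(r+1)NBP^2\Theta,\qquad z:=\tfrac12\exp(-4qW).
\end{gather*}
Take $U,T,\rho$ from \eqref{TU} for this number $z$. Put $\sigma:=U^{1/(2q)}$, so that $\sigma\le\exp(-2W)$.
For $g\in\re[x]$, let $\tilde g\in\re[\zeta]$ be obtained by giving the variable $z$ this value and substituting
\[
\xi=\sigma\zeta,\qquad t=t^*,\qquad x_n=1-z-e^Tt^*-\sigma e^T\zeta .
\]
This does not raise degrees. It sends $e^Tx$ to $1$, $T_i$ to $U^2\zeta^{\tau_i}$, and $U_{ij}$ to $U\zeta^{\mu_{ij}}$.

Choose a representative $\hat\alpha$ of the class of each $\alpha$, with $\hat0=0$.
For a vector $w\in R^\perp$ to be chosen below, define
\begin{equation}\label{defL}
\Lambda(\zeta^\alpha):=\rho^{\chi(\alpha-\hat\alpha)}\exp\big(w^T\alpha+\theta\|\Pi\alpha\|^2\big),
\qquad \mL(g):=\Lambda(\tilde g).
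\end{equation}
Without the power of $\rho$, these would be the moments of a log-normal distribution.
We have $\mL(1)=1$. The exponential factor depends only on the class of $\alpha$.
So $\Lambda$ vanishes on $\mJ_{2k}$, by Lemma~\ref{lem:short}(ii).

\smallskip
{\it Step 1: the equations and the value.}
The function $\chi$ equals $1$ at $\tau_i$ and $\tau_i-\mu_{ij}$, and it equals $0$ at $\mu_{ij}$.
Hence $\tilde T_i\equiv T$ modulo $\mJ_{4q}$ and $\tilde U_{ij}\equiv U$ modulo $\mJ_{2q}$.
By \eqref{crit}, the image of $\partial f/\partial z$ lies in $\mJ_{2q}$, and
\begin{equation}\label{value}
\tilde\mA\equiv g_0(t^*)-z^3/2\pmod{\mJ_m}.
\end{equation}
Next,
\[
\frac{\partial f}{\partial b_{ij}}=\frac{2}{b_{ij}}\Big(T_i+(M-1)U_{ij}^2-MzU_{ij}\Big).
\]
After the substitution, its three monomials lie in one class. Reduce the first two to the third.
The resulting coefficient is a multiple of $T+(M-1)U^2-MzU$, which is zero by \eqref{crit}.
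So the image of this derivative lies in $\mJ_{4q-1}$. The same argument applies to
$\partial f/\partial a_{ij}$, which is zero if $q=1$.

On the hyperplane $e^Tx=1$, differentiation of \eqref{defA} gives
\[
p_l=\frac{\partial\Phi}{\partial x_l}-\sum_{j<n}x_j\frac{\partial\Phi}{\partial x_j},
\qquad\text{where }\frac{\partial\Phi}{\partial x_n}=0 .
\]
Since $t^*$ minimizes $g_0$ on $\re_+^\ell$, we have $\nabla g_0(t^*)\ge0$ and
$t_j^*\,\partial_jg_0(t^*)=0$. So the image of the sum lies in $\mJ_m$.
It follows that $\tilde p_l\equiv\partial_jg_0(t^*)\ge0$ modulo $\mJ_m$ if $x_l=t_j$, and that
$\tilde p_l\in\mJ_m$ for all other $l$. As $\deg p_l=m$, \eqref{ideal} shows that $\mL$ satisfies \eqref{eqs}.

By \eqref{value}, $\mL(\mA s)=\mL(\mA)\mL(s)$ for $\deg s\le2k-m$, and
\[
\mL(\mA)=g_0(t^*)-\tfrac1{16}\exp(-12qW).
\]
The numbers $B$ and $\Theta$ are bounded by polynomials in $mN$, and $mN\le m^N$.
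This gives the stated bound on $\mL(\mA)$.

\smallskip
{\it Step 2: positivity for monomials.}
For $g=\sum g_\alpha\zeta^\alpha$, put $\|g\|_w:=\sum|g_\alpha|\exp(w^T\alpha)$. This norm is submultiplicative.
The power of $\rho$ in \eqref{defL} lies between $2^{-N/3}$ and $2^{N/3}$, and $\|\Pi\alpha\|\le B$. Hence
\begin{equation}\label{upper}
|\Lambda(g)|\le2^N\exp(\theta B^2)\,\|g\|_w\qquad(\deg g\le2k).
\end{equation}
We claim that, for reduced $s$ with $|\beta|+2\deg s\le2k$,
\begin{equation}\label{lower}
\Lambda(\zeta^\beta s^2)\ge\frac{1}{2^{N+1}P}\,\|\zeta^\beta\|_w\,\|s\|_w^2 .
\end{equation}
Write $s=\sum y_\alpha\exp(-w^T\alpha)\zeta^\alpha$. Then $\Lambda(\zeta^\beta s^2)=\|\zeta^\beta\|_w\,y^TQy$, where
$Q_{\alpha\alpha'}$ is $\exp(\theta\|\Pi(\beta+\alpha+\alpha')\|^2)$ times such a power of $\rho$.
For $\alpha\ne\alpha'$, the parallelogram law and Lemma~\ref{lem:short}(iii) give
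\[
\frac{Q_{\alpha\alpha'}}{\sqrt{Q_{\alpha\alpha}Q_{\alpha'\alpha'}}}
\le2^{N}\exp\big(-\theta\|\Pi(\alpha-\alpha')\|^2\big)\le\frac1{2P}.
\]
By diagonal dominance, $y^TQy\ge\frac12\sum Q_{\alpha\alpha}y_\alpha^2\ge2^{-N-1}\|y\|_1^2/P$. This proves \eqref{lower}.

\smallskip
{\it Step 3: positivity for products.}
Call $g\in\re[\zeta]$ {\it positively dominated} if it has a term $a\zeta^\beta$ with $a>0$ and
$\|g-a\zeta^\beta\|_w\le\kappa\|a\zeta^\beta\|_w$. Let $g$ be a product of such polynomials, with
$\deg g\le2k$, and let $a\zeta^\beta$ be the product of their dominant terms.
At most $2k\le B$ factors are nonconstant, so
\[
\|g-a\zeta^\beta\|_w\le\big((1+\kappa)^B-1\big)\|a\zeta^\beta\|_w\le2B\kappa\,\|a\zeta^\beta\|_w .
\]
By \eqref{upper}, \eqref{lower} and the choice of $\kappa$, we get
\begin{equation}\label{pos}
\Lambda(gs^2)\ge\frac{1}{2^{N+2}P}\,\|a\zeta^\beta\|_w\,\|s\|_w^2
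\end{equation}
for all reduced $s$ with $\deg(gs^2)\le2k$. In particular, $\Lambda(g)>0$.

\smallskip
{\it Step 4: the choice of $w$.}
For each nonzero $h\in\mH$, fix a reduced $h^\circ\in\re[\zeta]_{\deg h}$ congruent to $\tilde h$ modulo
$\mJ_{\deg h}$. It does not depend on $w$. For two distinct terms $a\zeta^\alpha$ and $a'\zeta^{\alpha'}$ of
$h^\circ$, consider the slab
\[
\big\{w\in R^\perp:\ \big|w^T(\alpha-\alpha')+\log|a/a'|\,\big|\le\Theta\big\}.
\]
Its width is at most $2\Theta B$, by Lemma~\ref{lem:short}(iii). Let $p=\dim R^\perp\le8N$.
The ball $\|w\|\le W$ in $R^\perp$ contains the double cone over its equator.
So its volume is at least $2W/p$ times that of any hyperplane section.
Each slab therefore covers a fraction at most $8N\Theta B/W$ of the ball.
There are at most $rP^2$ slabs, and they cover a fraction at most $r/(r+1)$.
Choose $w$ in the ball and outside all of them.

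Now the largest term of a nonzero $h^\circ$ exceeds each other term by a factor $P/\kappa$ in the
norm $\|\cdot\|_w$. So $h^\circ$ or $-h^\circ$ is positively dominated. By Step~3, the first case holds
exactly when $\mL(h)>0$, and the second exactly when $\mL(h)<0$.

\smallskip
{\it Step 5: the inequalities.}
Let $G:=\{h\in\mH\cup-\mH:\mL(h)\ge0\}$. We claim that, for each nonzero
$g\in G\cup\{x_1,\ldots,x_n,p_1,\ldots,p_n\}$, the image $\tilde g$ is congruent modulo $\mJ_{\deg g}$
to zero or to a positively dominated polynomial of degree at most $\deg g$.
For $G$ this is Step~4, and for the $p_l$ it is Step~1.
For $l<n$, $\tilde x_l$ is zero or a single positive term.
The constant term of $\tilde x_n$ is at least $1/2$, and its other terms have total norm at most
\[
8N\sigma\exp(W)\le8N\exp(-W)\le\kappa/2 .
\]
This proves the claim.

Take a product $g_1\cdots g_js^2$ of degree at most $2k$, with each $g_i$ in this list.
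By \eqref{ideal}, its value under $\mL$ is unchanged if we replace each $\tilde g_i$ as in the claim
and replace $\tilde s$ by a reduced polynomial. By \eqref{pos}, this value is nonnegative.
Finally, $1-\|x\|^2$ has the same image as $\sum_{i\ne j}x_ix_j$. So products involving it expand into sums
of products already treated. Hence $\mL\in\mF_k^+(G)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that the tensor \eqref{defA} has a certificate of order $k<\eta qN/12$ with $r$ cuts.
Cuts of degree above $2k$ impose no condition. Apply Proposition~\ref{prop:fool} to the set $\mH$ of the others.
Then $\mL$ is feasible for some member of the partition.
For kind (a), descend from the root, taking at each node a branch $h\ge0$ with $\mL(h)\ge0$,
or either branch if $\deg h>2k$.
For kind (b), the point $u=(\mL(x_1),\ldots,\mL(x_n))$ lies in $\Delta$, hence in some cell.
Each constraint $h$ of that cell has $\mL(h)=h(u)\ge0$.
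In both cases $\mL(\mA)\ge0$, and so
\begin{equation}\label{count}
g_0(t^*)\ge\exp\big(-(r+1)m^{CN}\big).
\end{equation}

(i), (ii) Let $N:=\lfloor(n-2)/8\rfloor$ and $\ell:=n-8N-2$. Then $N\ge5$, $N\ge n/10$ and $q\ge m/7$.
So every $k\le\eta mn/900$ satisfies $k<\eta qN/12$. Let $\mA$ be the tensor with $g_0=0$ and $t^*=0$.
Then \eqref{count} is impossible, which proves (i). The constant $g_0=\epsilon$ gives the tensor
$\mA+\epsilon\mathcal E$, and \eqref{count} gives (ii).

(iii) Let $m=4$ and $N:=\lfloor c_1n\rfloor$. Choose the constant $c_1>0$ so that, for large $n$,
we have $4^{CN}\le2^{n/4}$ and $\ell:=n-8N-2\ge4n/5$. We use repeated squaring, as in \cite{GV}:
\[
g_0(t):=(16t_1-1)^2+\sum_{j<\ell}(t_{j+1}-t_j^2)^2+t_\ell^2 .
\]
This polynomial has no zero and has bounded sublevel sets. So it has a minimizer $t^*$ on $\re^\ell_+$,
with value $\epsilon>0$. The point $t_j=16^{-2^{j-1}}$ shows that $\epsilon\le16^{-2^\ell}$, and thus
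$\sqrt\epsilon\le1/(16\ell)$. From $t_1^*\le1/8$ and $t_{j+1}^*\le(t_j^*)^2+\sqrt\epsilon$, we get
$t_j^*\le1/8$ for all $j$. Summing gives $e^Tt^*\le\frac18+\frac18e^Tt^*+\frac1{16}$, so $e^Tt^*\le1/4$.

The form \eqref{defA} is strictly copositive, and its coefficients are integers of polynomial size.
By \eqref{count}, $r+1\ge4^{-CN}\log(1/\epsilon)\ge2^{4n/5-n/4}$ whenever $k<\eta N/12$.
This proves (iii), after decreasing $c$ if necessary.
\end{proof}

\begin{remark}
Denominators do not help. Consider the tensor in (i), and the cell on which $\mL$ is feasible.
A Krivine--Stengle certificate on this cell is an identity
\[
s_1\mA=\mA^{2j}+s_2+s_3.
\]
Here $s_1,s_2$ are sums of squares times products of the inequality constraints, and $s_3$ is a
combination of the equations. Suppose that all terms have degree at most $2k$.
By the last assertion of Proposition~\ref{prop:fool}, $\mL$ is nonpositive on the left side and
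positive on the right side. So no such identity exists.
\end{remark}

\section{Conclusions and discussions}

Theorems~\ref{thm:upper} and~\ref{thm:lower} prove \eqref{main}; for $n<42$ the lower bound
follows from $k\ge m/2$, since we may take $c\le1/900$.
A strictly copositive tensor is certified at an order depending only on $m$, once the partition is fine enough.
On the boundary of the copositive cone, the order needed in the worst case is proportional to $mn$.
The best polynomial branching improves on plain simplicial subdivision by at most a constant factor in this order.
We have not tried to optimize the constants.

\subsection*{General polynomial optimization}
Proposition~\ref{prop:local} is not specific to the simplex. Suppose that $f\in\re[x]_m$ is minimized over a compact
set, and that the minimizers satisfy equations of degree at most $d$ on whose complex solutions $f$ takes
finitely many values. The gradient equations of \cite{NDS} are an example, when the minimizers are interior points.
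Then the relaxation of order $(n+1)d+2m$ on any sufficiently small ball centered in the feasible set has value
at least the minimum. So finitely many relaxations of this order give the minimum exactly.

\subsection*{Comparison with relaxations without optimality conditions}
Dropping the conditions on the $p_i$ weakens the relaxation, so Theorem~\ref{thm:lower} still applies.
Some finite order still suffices if products are allowed. One branches on the sign of $\mA$ and uses a
Krivine--Stengle identity, whose degree is bounded in \cite{LPR}.
We do not know whether an order polynomial in $m$ and $n$ suffices in this setting.

\subsection*{Scope of the lower bound}
The construction needs $m\ge4$, and it concerns relaxations in the variables of the tensor.
It does not cover algorithms that introduce new variables for products of old ones.
With such variables, the relation \eqref{hidden} can be derived in bounded degree.
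It would be interesting to know whether polynomially many auxiliary variables allow a complete algorithm
whose order depends only on $m$.

\end{document}
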